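\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\alt}{\operatorname{alt}}
\newcommand{\proj}{\operatorname{proj}}

\title[Near-linear confidence balls]{Confidence balls of near-linear radius for Gaussian causal graphs with random weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Uncertainty about a completed partially directed acyclic graph (CPDAG) can be reported as a ball in the model-oriented distance or as an interval in the model inclusion order. We determine, up to logarithmic factors, how small these regions can be for an unrestricted graph on $p$ variables. We study linear Gaussian models whose covariance eigenvalues are bounded above and below and whose edge weights are drawn independently from polynomially bounded densities. Once the sample size $n$ exceeds a polynomial in $p$, a ball of radius $O(p\log^5p/\log n)$ around the maximizer of the marginal likelihood covers the true CPDAG for all weights outside a set of probability $p^{-p}$. Neither sparsity nor strong faithfulness is assumed. Conversely, for suitable weight distributions and a fixed confidence level, every valid ball has radius $\Omega(p/\log n)$ until $n$ is exponential in $p$, while intervals and structural Hamming balls have the trivial size $\Omega(p^2)$. The main step shows that two CPDAGs at model-oriented distance $d$ can be told apart with error probability $n^{-\Omega(d/\log^4p)}$. The results are information-theoretic and do not provide an efficient algorithm.
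\end{abstract}
\maketitle

\section{Introduction}

Observational data determine a causal directed acyclic graph (DAG) at best up to Markov equivalence, so the usual target of causal discovery is the CPDAG that represents the equivalence class. Since this target is hard to estimate, one would like to report a region of CPDAGs that contains it with high probability and is small enough to be informative.

Most high-dimensional theory concerns exact recovery under conditions that rule out near cancellations. Guarantees for the PC algorithm and for greedy equivalence search assume sparsity and strong faithfulness \citep{KB07,NHM18}. Guarantees for penalized likelihood and Bayesian scores assume sparsity together with lower bounds on regression coefficients under all orderings of the variables \citep{GB13,ZC23}. Some restriction is unavoidable, because no procedure is uniformly consistent \citep{RSSW03}. However, \citet{URBY13} show that randomly drawn weights violate strong faithfulness with high probability even in small graphs. This leaves open how far from the truth such violations can push an estimator. \citet{JCES26} control a false discovery rate under a much weaker faithfulness condition, for graphs of bounded degree.

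The closest work is that of \citet{KMLT26}. Starting from the perturbed PC algorithm of \citet{CGM26}, they construct two kinds of confidence region in the partially ordered set (poset) of CPDAGs \citep{TBC24}. One is a ball in the model-oriented distance of \citet{TGH25}, and the other is an interval between a lower and an upper graph. Their coverage guarantee is asymptotic with $p$ fixed, and they list growing $p$ as an open direction. Without a signal strength condition, they assess the size of the regions by simulation. The poset has diameter $\binom p2$. We ask whether a valid region can be much smaller than this when the graph is arbitrary and the sample size is polynomial, and whether the kind of region matters.

\subsection{Our contributions}
Throughout, the model is linear Gaussian, the eigenvalues of its covariance lie in a fixed interval $[1/\kappa,\kappa]$, and the edge weights are independent draws from polynomially bounded densities.

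We first give the model-oriented distance a statistical meaning. With polynomially many samples, two CPDAGs at distance $d$ can be distinguished with error probability $n^{-\Omega(d/\log^4p)}$ (Theorem~\ref{thm:testing}). Near cancellations may be plentiful, but they rarely combine to make a distant graph plausible.

We next deduce that a ball of radius $O(p\log^5p/\log n)$ is a valid confidence region for every graph, however dense (Theorem~\ref{thm:ball}). This radius is optimal up to the factor $\log^5p$ in the worst case over graphs and weight distributions. In the same worst case, intervals and balls in the structural Hamming distance (SHD) have size of order $p^2$ unless $n$ is exponential in $p$ (Theorem~\ref{thm:lower}). Of the three summaries, only the model-oriented ball can always be made small.

The proof has a combinatorial part and a geometric part. The first bounds the model-oriented distance by a count of local defects (Theorem~\ref{thm:comb}). The second shows that two graphs have few local defects whenever they produce nearly the same distribution at parameters that are not highly exceptional (Theorem~\ref{thm:geom}). Related geometric questions have been studied by \citet{E20}, who compares graphical models near a common point, and by \citet{BKKR23}, who bound the dimension of the intersection of a concentration model and a covariance model.

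Section~\ref{sec:background} fixes terminology. Section~\ref{sec:regions} states the statistical results, and Section~\ref{sec:theory} states the two structural results behind them. All proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Graphical preliminaries}
All graphs have vertex set $V=[p]$ with $p\ge3$, and $uv$ denotes an unordered pair. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures \citep{VP90}. An edge $y\to c$ is \emph{covered} if $\mathrm{Pa}(c)=\mathrm{Pa}(y)\cup\{y\}$. Reversing a covered edge preserves the equivalence class \citep{C95}. For CPDAGs $\G$ and $\cH$, we write $\Delta=\Delta(\G,\cH)$ for the symmetric difference of their skeletons.

\subsection{Regions in the CPDAG poset}
Write $\G\preceq\cH$ if the model of $\G$ is contained in that of $\cH$. This implies containment of skeletons. Two CPDAGs are neighbors in the poset exactly when they have DAG representatives that differ by one added edge \citep{C02}. The \emph{model-oriented distance} $d(\G,\cH)$ is the length of a shortest path through neighbors.

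A \emph{ball} consists of all CPDAGs within a given radius of a center, measured either by $d$ or by the SHD, which counts the pairs on which two CPDAGs differ. An \emph{interval} is a set $\{\G:\G_L\preceq\G\preceq\G_U\}$. Its \emph{width} is the number of edges of $\G_U$ minus the number of edges of $\G_L$.

\section{The size of confidence regions over CPDAGs}\label{sec:regions}

\subsection{Setup}
Fix one DAG representative and one topological order for each CPDAG $\G$. The linear Gaussian model is
\[
X_v=\sum_{u\in\mathrm{Pa}(v)}\beta_{uv}X_u+\omega_v\varepsilon_v,\qquad \varepsilon\sim\mathcal N(0,I).
\]
We collect its parameters in the matrix $R$ with $R_{vv}=1/\omega_v>0$ and $R_{vu}=-\beta_{uv}/\omega_v$, so that the precision matrix is $K=R^\top R$. We call $R_{vu}$ an \emph{edge entry} when $u\to v$. For $\kappa>1$, let $\Theta_\G^\kappa$ be the set of parameters for which all eigenvalues of $K$ lie in $[1/\kappa,\kappa]$. Each graph comes with a distribution $\Pi_\G$ on its parameters.

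\begin{assumption}[Random weights]\label{ass:weights}
There is an $L\ge1$ such that, under every $\Pi_\G$ and given the diagonal of $R$, the edge entries are independent and have densities bounded by $L$.
\end{assumption}

The noise variances may be deterministic. For example, one may start from arbitrary well-conditioned parameters and perturb each edge entry uniformly by a small multiple of $1/p$. The assumption also covers the priors obtained from a Wishart matrix with scalar scale by setting entries of its Cholesky factor to zero, in the manner of \citet{GH02}.

We observe $n$ independent samples. Let $\ell_R$ be their joint density, and define
\[
m_\G=\int_{\Theta^\kappa_\G}\ell_R\,\Pi_\G(dR),\qquad \mathbb P_\G(\cA)=\int_{\cA}m_\G .
\]
Thus $\mathbb P_\G(\cA)$ is the probability that the parameter is well conditioned and the data fall in $\cA$. We write $\mathbb E_\G$ for integration against $m_\G$.

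\begin{definition}[Valid region]
A data-dependent set $\widehat{\mathfrak G}$ of CPDAGs is \emph{valid at level $\alpha$} if $\mathbb P_\G(\G\notin\widehat{\mathfrak G})\le\alpha$ for every $\G$.
\end{definition}

\subsection{Finite-sample guarantees}
The smallest possible sum of the two error probabilities in a test of $\G$ against $\cH$ is $\int\min(m_\G,m_\cH)$.

\begin{theorem}[Distance controls testing error]\label{thm:testing}
For every $\kappa$ there are constants $C,\gamma>0$ with the following property. If Assumption~\ref{ass:weights} holds and $n\ge(Lp)^C$, then all CPDAGs $\G,\cH$ satisfy
\[
\int\min(m_\G,m_\cH)\le n^{-\gamma\max\{|\Delta|,\ d(\G,\cH)/\log^4p\}}.
\]
\end{theorem}

Let $\widehat\G$ be a CPDAG that maximizes $m_\G$ at the observed data.

\begin{theorem}[Confidence ball]\label{thm:ball}
For every $\kappa$ there is a constant $C$ with the following property. If Assumption~\ref{ass:weights} holds and $n\ge(Lp)^C$, then the ball
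\[
\Bigl\{\G:\ d(\G,\widehat\G)\le \frac{Cp\log^5p}{\log n}\Bigr\}
\]
is valid at level $p^{-2p}$. Consequently, for every $\G$ and every fixed $R\in\Theta^\kappa_\G$ outside a set of $\Pi_\G$-probability at most $p^{-p}$, the ball contains $\G$ with probability at least $1-p^{-p}$.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}[Necessary size]\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. Let $p$ be sufficiently large, $p\le n\le e^{\gamma p}$, $\kappa=2$ and $L=5p$. For each statement below there are distributions $\Pi_\G$, satisfying Assumption~\ref{ass:weights} and $\Pi_\G(\Theta^\kappa_\G)\ge1-1/p$, under which the statement holds for every region that is valid at level $10^{-3}$.
\begin{enumerate}
\item[(a)] A model-oriented ball has $\max_\G\mathbb E_\G[\mathrm{radius}]\ge\gamma p/\log n$.
\item[(b)] An SHD ball has $\max_\G\mathbb E_\G[\mathrm{radius}]\ge\gamma p^2$.
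\item[(c)] An interval has $\max_\G\mathbb E_\G[\mathrm{width}]\ge\gamma p^2$.
\end{enumerate}
\end{theorem}

The three theorems are proved in Appendix~\ref{app:stat}.

\subsection{Interpreting the theorems}
An estimator can try $p!$ orderings in its search for spurious conditional independences. By Theorem~\ref{thm:testing}, each block of about $\log^4p$ steps away from the truth costs a fixed power of $n$ in probability. Balancing the two effects gives the radius in Theorem~\ref{thm:ball}. The SHD behaves differently because a single model change can reorient a constant fraction of all edges. Intervals behave differently because the lower graph must omit every edge that is individually in doubt, even if few of these edges can be absent together.

\begin{remark}[The exceptional set is needed]
Let $p=2m$ with $m$ a power of two, and let $O$ be an orthogonal matrix with entries $\pm m^{-1/2}$. Take $X\sim\mathcal N(0,I_m)$ and $Y=OX/2+\sqrt{3/4}\,\varepsilon$. Both complete bipartite DAGs, $X\to Y$ and $Y\to X$, generate this well-conditioned distribution with all weights of size $1/(2\sqrt m)$. The $m^2/4$ triples $(X_i,Y_{i+j},X_{m/2+j})$ with $i,j\le m/2$ are v-structures in only one of the two DAGs, and no two of them share a pair. The disjoint mismatch bound of \citet{KMLT26} then gives $d\ge m^2/2$. Hence coverage at \emph{every} parameter requires radius of order $p^2$, even when the weights are bounded below by an inverse polynomial.
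\end{remark}

\section{Theoretical results on the model-oriented distance}\label{sec:theory}

Fix $\G$ and $\cH$, which we identify with their DAG representatives. Let $\pi,\sigma:V\to[p]$ give the ranks in their topological orders. Let $E$ be the intersection of their skeletons, and put $f_x(v)=\mathbf 1\{xv\in E\}$.

\subsection{An upper bound from local defects}
An \emph{inversion} is an ordered pair $(y,c)$ with $\pi(y)<\pi(c)$ and $\sigma(y)>\sigma(c)$. We call $y$ its \emph{row} and $c$ its \emph{column}. To picture this, draw each vertex $v$ at $(\pi(v),\sigma(v))$ with one ray going right and one going up. The inversion is \emph{located} at the point $(\pi(c),\sigma(y))$ where two rays cross. A vertex $x$ \emph{precedes} $(y,c)$ if $\pi(x)<\pi(c)$ and $\sigma(x)<\sigma(y)$. A vertex $v$ \emph{dominates} $x$ if it is later than $x$ in both orders.

\begin{definition}[Certificate]
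For a set $F\supseteq\Delta$ of pairs, let $\Phi(F)$ be the set of inversions $(y,c)$ with $yc\in E\setminus F$. We call $F$ a \emph{certificate} if
\begin{equation}\label{eq:cert}
f_x(y)=f_x(c)\quad\text{whenever $(y,c)\in\Phi(F)$, $x$ precedes $(y,c)$, and $xy,xc\notin F$.}
\end{equation}
\end{definition}

Condition~\eqref{eq:cert} says that reversed edges are covered, apart from pairs in $F$. It is a condition on triples, in the spirit of the forbidden triples of \citet{TGH25} and \citet{KMLT26}. A single pair $xy\in F$ may, however, have to be added and deleted many times while the edges at $y$ are reversed. The next quantity records these repetitions. A \emph{change} in a list is a pair of consecutive unequal entries.

\begin{definition}[Alternations]\label{def:alt}
For vertices $x,y$ with $\sigma(y)>\sigma(x)$, list the values $f_x(c)$ in order of $\pi(c)$, over all $c$ such that $(y,c)\in\Phi(F)$, $xc\notin F$ and $c$ dominates $x$. For $x,c$ with $\pi(c)>\pi(x)$, list the values $f_x(y)$ in order of $\sigma(y)$, over all $y$ such that $(y,c)\in\Phi(F)$, $xy\notin F$ and $y$ dominates $x$. Let $\alt(F)$ be the total number of changes in all these row and column lists.
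\end{definition}

\begin{theorem}[Local defects bound the distance]\label{thm:comb}
There is an absolute constant $C$ such that every certificate $F$ satisfies
\[
d(\G,\cH)\le C\,\bigl(|F|+\alt(F)\bigr)\log^4p .
\]
\end{theorem}

The proof, in Appendix~\ref{app:comb}, sorts $\pi$ into $\sigma$ and groups the reversed edges into cells that share a parent set. The cells are cut out by random pivots, an idea we take from correlation clustering \citep{ACN08}.

\subsection{Certificates from nearly equal distributions}

\begin{theorem}[Few coincidences give few defects]\label{thm:geom}
For every $\kappa$ there is a constant $C$ with the following property. Suppose Assumption~\ref{ass:weights} holds, $t\ge(Lp)^C$, and $k\ge1$ is an integer. There are sets $\cB_\G$ and $\cB_\cH$, depending on $(\G,\cH,k,t)$, with
\[
\Pi_\G(\cB_\G)\le t^{-k/2},\qquad \Pi_\cH(\cB_\cH)\le t^{-k/2},
\]
such that the following holds. If some $R\in\Theta_\G^\kappa\setminus\cB_\G$ and $R'\in\Theta^\kappa_\cH\setminus\cB_\cH$ have precision matrices with $\|K-K'\|\le t^{-14}$, then there is a certificate $F$ with $|F|+\alt(F)\le C(k-1)$.
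\end{theorem}

Here $\|\cdot\|$ is the operator norm. The proof is in Appendix~\ref{app:geom}. It reveals the columns of $R'$ in reverse $\pi$ order, much as in the sequential construction of orthogonal representations by \citet{LSS89}. In this order, the constraints imposed by $\G$ are linear in each new column.

\section{Discussion}
For well-conditioned Gaussian models with random weights, polynomially many samples locate any CPDAG to within a near-linear number of model changes. Intervals and SHD balls cannot achieve comparable precision.

Several questions remain. First, we do not know how to compute $\widehat\G$ efficiently, or whether a procedure such as perturbed PC attains the same radius. Second, the exponent in $n\ge(Lp)^C$ is large and depends on $\kappa$, and our bounds on the radius differ by a factor $\log^5p$. Finally, the radius is a worst-case bound. It does not adapt to sparse graphs, for which much smaller regions should be possible.

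\appendix

\section{Proofs for Section~\ref{sec:regions}}\label{app:stat}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
Assume $\G\ne\cH$. Put $s=\max\{|\Delta|,d(\G,\cH)/\log^4p\}$, $t=n^{1/56}$ and $\epsilon=t^{-14}=n^{-1/4}$. By Theorem~\ref{thm:comb} and the inclusion $\Delta\subseteq F$, the conclusion of Theorem~\ref{thm:geom} implies $s\le C_1(k-1)$ for a constant $C_1\ge1$ depending on $\kappa$. Take $k=\lceil s/C_1\rceil\le p^2$, for which this inequality fails. The precision matrices arising from $\Theta^\kappa_\G\setminus\cB_\G$ and from $\Theta^\kappa_\cH\setminus\cB_\cH$ are then more than $\epsilon$ apart. The corresponding covariance matrices are more than $\epsilon/\kappa^2$ apart.

Let $\cA$ be the event that the sample covariance is at distance less than $\epsilon/(2\kappa^2)$ from the first set of covariance matrices. By Bernstein's inequality for each entry, the sample covariance is at distance at least $\epsilon/(2\kappa^2)$ from a well-conditioned true covariance with probability at most $2p^2\exp(-\gamma'\sqrt n/p^2)$, where $\gamma'>0$ depends on $\kappa$. This is at most $t^{-k/2}$ when $C$ is large. Hence
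\[
\int\min(m_\G,m_\cH)\le\mathbb P_\G(\cA^c)+\mathbb P_\cH(\cA)\le4t^{-k/2}\le t^{-k/4}\le n^{-s/(224C_1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
On the event $\widehat\G=\cH$ we have $m_\G\le m_\cH$, so $\mathbb P_\G(\widehat\G=\cH)\le\int\min(m_\G,m_\cH)$. A CPDAG is determined by its skeleton and an order. Therefore at most $p!\,p^{2j}$ graphs $\cH$ have $|\Delta|=j$. Bounding the maximum in Theorem~\ref{thm:testing} from below by the average gives
\[
\mathbb P_\G\bigl(d(\G,\widehat\G)>r\bigr)\le p!\,n^{-\gamma r/(2\log^4p)}\sum_{j\ge0}\bigl(p^2n^{-\gamma/2}\bigr)^j\le2p^p\,n^{-\gamma r/(2\log^4p)} .
\]
For $r=Cp\log^5p/\log n$ with $C$ large, this is at most $p^{-2p}$. The last claim follows from Markov's inequality.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For graphs not mentioned below, let $R$ have unit diagonal and edge entries uniform on $[-1/(10p),1/(10p)]$.

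Take $b$ vertices and mark two of them, $u$ and $v$. For a partition $(S,T)$ of the others, let $\G_S$ be the complete DAG in an order $(S,u,v,T)$ with the edge $u\to v$ removed. Its v-structures are $u\to w\leftarrow v$ for $w\in T$, so different sets $S$ give different CPDAGs.

Put $\nu=100b$. Let $g_w\sim\mathcal N(0,I_\nu/\nu)$ be independent, let $K$ be their Gram matrix, and let $R^S$ be the triangular factor of $K$ for the order above. By the Bartlett decomposition \citep{M82}, the entries of $R^S$ are independent, and those below the diagonal are $\mathcal N(0,1/\nu)$. Moreover,
\[
\xi_S:=\sqrt\nu\,R^S_{vu}=\sqrt\nu\,\langle g_u,e_T\rangle,
\]
where $e_T$ is the normalized component of $g_v$ orthogonal to $\{g_w:w\in T\}$. Give the complete graph the random precision matrix $K$, and let $\mathbb Q$ be the joint law of the $g_w$ and the data. Give $\G_S$ the parameter $R^S$ with its $(v,u)$ entry set to zero, and let $\mathbb Q_S$ be the resulting law of the data. Assumption~\ref{ass:weights} holds.

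The singular values of $R^S$ lie in $[0.8,1.2]$ except with probability $2e^{-b/2}$ \citep{DS01}, and $|R^S_{vu}|\le0.05$ except with probability $2e^{-b/8}$. Thus both parameters have singular values in $[0.75,1.25]$, and in particular are well conditioned, except with probability $4e^{-b/8}$. Changing one entry of such a matrix by at most $1/n$ changes the law of the data by $O(1/n)$ in Kullback--Leibler divergence. Since $\xi_S$ is independent of the other entries, Pinsker's inequality gives
\begin{equation}\label{eq:cond}
\mathbb Q_S(\cA)\le\mathbb Q\bigl(\cA\bigm||\xi_S|\le1/n\bigr)+\eta,\qquad\eta=4e^{-b/8}+O(n^{-1/2}),
\end{equation}
for every event $\cA$ about the data. The conditioning event has probability $q\ge1/(2n)$. Hence every data-dependent collection $\mathcal S$ of at most $N$ sets satisfies
\begin{equation}\label{eq:list}
2^{-(b-2)}\sum_S\mathbb Q_S(S\in\mathcal S)\le8nN2^{-b}+\eta .
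\end{equation}

\emph{(a)} Take $b=\lceil32\log n\rceil$, which is at most $p$ when $\gamma$ is small. Use $\lfloor p/b\rfloor$ disjoint copies of this construction, with independent parameters and independent uniform sets $S$, and leave the other vertices isolated with unit variance. The center of the ball induces an equivalence class on each block. By \eqref{eq:list} with $N=1$, applied conditionally on the other blocks, this class is correct with probability $o(1)$. With probability $1-o(1)$, at least half the blocks are therefore wrong. One step in the poset changes the induced class on at most one block. By validity, the radius is at least $\lfloor p/b\rfloor/2$ with probability at least $1/2$, on average over the sets $S$.

\emph{(b)} Take $b=p$. In the CPDAG of $\G_S$, edges inside $S$ and inside $T$ are undirected. Edges between $S$ and $T$ point into $T$, since an edge $w\to w'$ with $w\in T$ and $w'\in S$ would force the v-structure $u\to w'\leftarrow v$. The SHD between $\G_S$ and $\G_{S'}$ is thus at least $j(p-2-j)$, where $j=|S\triangle S'|$. If both lie in a ball of radius at most $p^2/100$, then $\min(j,p-2-j)\le p/20$. Such a ball contains at most $2^{p/2}$ of the graphs $\G_S$. By \eqref{eq:list}, the ball has radius at most $p^2/100$ and covers the truth with average probability $o(1)$. Validity gives the claim.

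\emph{(c)} Take $b=p$, use the construction for every pair $u<v$, and fix one pair. Let $Y$ be the average over $S$ of $\mathbf 1\{|\xi_S|\le1/n\}/q$. Given all vectors except $g_u$, the variables $\xi_S$ and $\xi_{S'}$ are jointly standard normal with correlation $\rho=\langle e_T,e_{T'}\rangle$. Both are at most $1/n$ in absolute value with probability at most $3q^2/\sqrt{1-\rho^2}$.

Let $m=|T'\setminus T|$. The span of $\{g_w:w\in T'\setminus T\}$ is orthogonal to $e_{T'}$ and independent of $e_T$. So $1-\rho^2$ is at least the squared projection of $e_T$ on this span. That projection is $\mathrm{Beta}(m/2,(\nu-m)/2)$, and its reciprocal has mean $(\nu-2)/(m-2)$. This mean is at most $1000$ when $m\ge p/8$, which holds for all but an $e^{-\Omega(p)}$ fraction of the pairs $(S,S')$. Therefore
\[
\mathbb E_{\mathbb Q}Y^2\le3\sqrt{1000}+2ne^{-\Omega(p)}\le100 .
\]

Let $\cA$ be the event that the lower graph omits $uv$. Validity gives $\mathbb Q_S(\cA)\ge0.99$ for all $S$, so $\mathbb E_{\mathbb Q}[Y\mathbf 1_{\cA}]\ge0.9$ by \eqref{eq:cond}. The Cauchy--Schwarz inequality yields $\mathbb Q(\cA)\ge0.008$. By validity for the complete graph, the parameter is well conditioned and the upper graph is complete with $\mathbb Q$-probability at least $0.998$. Hence each pair contributes at least $0.006$ to the expected width under the complete graph.
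\end{proof}

\section{Proof of Theorem~\ref{thm:comb}}\label{app:comb}

\subsection{Removing the domination requirement}
Define $\alt^+(F)$ as in Definition~\ref{def:alt}, but replace domination by the weaker requirement that $x$ precedes $(y,c)$. Enlarging a certificate gives a certificate, and increases neither $\alt$ nor $\alt^+$. Write $\deg_F(x)$ for the number of pairs of $F$ that contain $x$.

\begin{lemma}\label{lem:extend}
Every certificate $F$ is contained in a certificate $F'$ with $|F'|\le11|F|$ and $\alt^+(F')\le\alt(F)+8|F|$.
\end{lemma}

\begin{proof}
We treat the row lists, adding at most $5|F|$ pairs and allowing $4|F|$ extra changes. The column lists are symmetric. Write $\Phi=\Phi(F)$, and call a row \emph{higher} than another if its $\sigma$ rank is larger.

For each vertex $c'$, perform the following \emph{$c'$-run}. Go through the vertices $c$ with $cc'\in F$ and $\pi(c)<\pi(c')$ in increasing $\pi$ order. Each $c$ takes the highest row $y$ with $(y,c),(y,c')\in\Phi$ that is still free in this run, if there is one. Add $yc'$ to $F'$ for every row $y$ that is taken. All the runs together add at most $|F|$ pairs.

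Now fix $x$. Consider only rows with $\sigma(y)>\sigma(x)$, and only columns with $\pi(c)>\pi(x)$ and $xc\notin F$. Call such a column \emph{low} if $\sigma(c)<\sigma(x)$. Otherwise it dominates $x$. Let $S_1$ consist of the columns with $f_x(c)=0$, and let $S_0$ consist of the dominating columns with $f_x(c)=1$.

\emph{Claim.} Let $c\in S_a$, let $c'$ be low with $f_x(c')=a$ and $\pi(c)<\pi(c')$, and let $(y,c),(y,c')\in\Phi$. Then $xy\in F$ and $cc'\in F$.

Since $f_x(c)\ne f_x(c')$, condition \eqref{eq:cert} gives $xy\in F$. Suppose $cc'\notin F$. The vertex $c$ precedes $(y,c')$, so $f_c(c')=f_c(y)=1$. If $c$ dominates $x$, then $(c,c')\in\Phi$ is preceded by $x$. This gives $f_x(c)=f_x(c')$, a contradiction. If $c$ is low, then $a=1$, and $(x,c')\in\Phi$ is preceded by $c$. This gives $f_c(x)=f_c(c')=1$, contradicting $c\in S_1$. The claim follows.

For each $a\in\{0,1\}$, perform a \emph{master run}. The columns $c\in S_a$, in increasing $\pi$ order, each take the highest free row $y$ with $xy\in F$ and $(y,c)\in\Phi$, if there is one. Add $xc$ to $F'$ whenever $c$ succeeds. This adds at most $2\deg_F(x)$ pairs for $x$, and $4|F|$ pairs in total.

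Fix a low $c'$ with $f_x(c')=a$, and let $Y$ be the set of rows with $(y,c')\in\Phi$. Carry out the master run and the $c'$-run together in $\pi$ order, stopping before $c'$. We show by induction that every row of $Y$ taken in the master run has also been taken in the $c'$-run. Consider the turn of $c\in S_a$, and let $Y_c$ be the set of rows $y\in Y$ with $(y,c)\in\Phi$ that are free in the $c'$-run. If $Y_c$ is empty, the induction hypothesis persists. Otherwise, by the claim, $c$ participates in the $c'$-run and takes the highest row $y'$ of $Y_c$, and $xy'\in F$. By induction $y'$ is free in the master run. So $c$ succeeds there with a row at least as high as $y'$, and if that row lies in $Y_c$ it equals $y'$. This completes the induction, and it also shows that $c$ succeeds whenever $Y_c$ is nonempty.

If $(y,c')\in\Phi(F')$, then $y$ stays free throughout the $c'$-run. Hence every earlier $c\in S_a$ with $(y,c)\in\Phi$ has $xc\in F'$. In the list for $(x,y)$ that defines $\alt^+(F')$, a low entry $1$ is therefore preceded only by ones, and every $1$ that precedes a low entry $0$ is low. Up to its last low entry, the list thus consists of ones followed by zeros. All later entries dominate $x$. So the list has at most two more changes than the corresponding list for $\alt(F)$, and it has none unless $xy\in F$.
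\end{proof}

\subsection{Partitioning into cells}
A \emph{ray system} is a simple graph on at most $p$ vertices, whose edges we call \emph{crossings}, with the following structure. The crossings at each vertex are divided into two ordered lists, called its \emph{rays}, which may be empty. Each vertex $u$ has disjoint vertex sets $B(u)$ and $I(u)$ that do not contain $u$, and $I(u)$ contains no neighbor of $u$. There is a total order of the vertices in which every member of $I(u)$ comes after $u$.

For $v\notin B(u)$, a crossing $z$ at $v$ is \emph{behind $u$ at $v$} if $v=u$, or $v\in I(u)$, or $uv$ is a crossing and $z$ lies at or after it on the same ray of $v$. We require that
\begin{equation}\label{eq:axiom}
\text{a crossing $vv'$ with $v,v'\notin B(u)$ is behind $u$ at $v$ if and only if it is behind $u$ at $v'$.}
\end{equation}

A \emph{coloring} is a function $f$ from the vertices to $\{0,1\}$, together with a vertex set $W$, such that $f(v)=f(v')$ for every crossing $vv'$ with $v,v'\notin W$. Along each ray, list the values of $f$ at the other endpoints that lie outside $W$. Let $a(f)$ be the total number of changes in these lists.

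\begin{lemma}\label{lem:cells}
In every ray system there is a random choice of a set of \emph{lost} crossings, and of a vertex $\mathrm{piv}(z)$ for each other crossing $z$, with the following properties for an absolute constant $C$.
\begin{enumerate}
\item[(i)] The expected number of lost crossings is at most $C\log^2p\sum_u|B(u)|$.
\item[(ii)] For a coloring $(f,W)$ and a ray at $v$ with remaining crossings $z_1,\dots,z_m$, form the list
\[
f(v),\ f(\mathrm{piv}(z_1)),\ \dots,\ f(\mathrm{piv}(z_m)),\ f(v).
\]
The expected total number of changes over all rays is at most $C(|W|+a(f))\log^2p$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The process.} Each crossing is open, lost or placed, and all are initially open. Let $o(u)$ be the number of open crossings at $u$. Let $s(u)$ be $|B(u)|$ plus the number of crossings at $u$ that are not placed. A \emph{cleanup} repeatedly picks a vertex with $0<o(u)<s(u)/4$ and declares its open crossings lost, until no such vertex remains.

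First declare lost every crossing $uv$ with $v\in B(u)$, and clean up. Put $\lambda=100\log p$. A vertex $u$ with $o(u)>0$ is \emph{due} if it has not yet tossed a coin at its current level $j=\lfloor\log_2s(u)\rfloor$. As long as there is a due vertex, the last one in the total order tosses a coin with success probability $\min(1,\lambda2^{-j})$. On success, this vertex $u$ \emph{fires} in two steps.
\begin{enumerate}
\item Every open crossing that is behind $u$ at one endpoint and has its other endpoint in $B(u)$ is lost. Clean up.
\item Every remaining open crossing behind $u$ is placed, with pivot $u$. Clean up.
\end{enumerate}
After firing, $u$ has no open crossing. Let $S_u$ be the value of $s(u)$ when $u$ fires, and let $S_u=0$ if it never does. Since $s(u)\le2p$ and there is at most one toss per level,
\begin{equation}\label{eq:Su}
\mathbb E S_u\le2\lambda(2+\log_2p).
\end{equation}

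When $u$ fires, call a ray of $v\notin B(u)\cup\{u\}$ \emph{entering} if it contains $uv$ and has an open crossing at or after $uv$. Once a crossing is placed, no later crossing on either of its rays is open. So $uv$ is not yet placed, and there are at most $S_u-|B(u)|$ entering rays.

\emph{A counting inequality.} Fix an initial segment of a ray of $v$. Consider the tosses of all vertices $u$ such that $uv$ lies in this segment and $v\notin B(u)$. The probability that failed tosses of total success probability above $\lambda/32$ occur before any of these tosses succeeds is at most $e^{-\lambda/32}$. There are at most $p^2$ segments. With probability at least $1/2$, this happens for none of them. We condition on that event, which at most doubles the bound \eqref{eq:Su}.

At any moment, take the segment that ends at the last open crossing of a ray. None of the vertices $u$ just described has fired, since firing would have closed that crossing. A vertex with an open crossing that is not due has failed a toss of probability at least $\lambda/s(u)$. Hence $\sum1/s(u)\le1/32$, where the sum is over the open crossings $uv$ on the ray for which $u$ is not due.

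Suppose a cleanup has just finished. Let $N$ be a set of vertices that have open crossings and are not due. Suppose the other ends of their open crossings lie on at most $\varrho$ rays. Then $|N|/4\le\sum_{u\in N}o(u)/s(u)\le\varrho/32$, that is,
\begin{equation}\label{eq:count}
|N|\le\varrho/8 .
\end{equation}
When the process stops, apply this to all vertices with an open crossing, with $\varrho=2|N|$. It follows that no crossing is left open.

\emph{Proof of (i).} Suppose $u$ is about to fire, and let $N$ consist of the vertices of $I(u)$ with an open crossing. They come after $u$, so none is due. By \eqref{eq:axiom}, the other ends of their open crossings lie on entering rays or on rays of vertices in $N\cup B(u)$. Thus $\varrho\le2S_u+2|N|$, and \eqref{eq:count} gives $|N|\le S_u/3$. Before its cleanup, step 1 therefore loses at most $2|B(u)|S_u$ crossings. The number of crossings lost outside cleanups is consequently
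\[
\ell_0\le\sum_u|B(u)|(1+2S_u).
\]
Let $\ell$ be the total number of lost crossings. A vertex $u$ is cleaned at most once, and at that time $3o(u)$ is less than $|B(u)|$ plus the number of lost crossings at $u$. Summing gives $3(\ell-\ell_0)\le\sum_u|B(u)|+2\ell$. Hence $\ell\le3\ell_0+\sum_u|B(u)|$, and (i) follows from \eqref{eq:Su}.

\emph{Proof of (ii).} On a ray of $v$, the placed crossings form consecutive blocks with a common pivot, created from the far end toward the start. A block whose pivot $u$ has $u=v$ or $v\in I(u)$ can only be the one created last. Call it \emph{initial}. For every other block, the ray was entering when the pivot $u$ fired. The \emph{stretch} of such a block runs from $uv$ to the end of the block. The stretches on a ray are disjoint.

Let $M_u$ be the set of $v\in I(u)\setminus W$ with $f(v)\ne f(u)$ that have an open crossing at the start of step 2 of the firing of $u$. Deleting a block from a list lowers its number of changes by at most two. Delete the noninitial blocks with pivot in $W$, of which there are at most $\sum_{u\in W}S_u$. Also delete the initial blocks of vertices in $W$ or in some $M_u$. The list of a ray at $v\notin W$ is then constant. The list of a ray at $v\in W$, without its two ends, is a sublist of the one that defines $a(f)$. So the total number of changes is at most
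\[
a(f)+8|W|+2\sum_{u\in W}S_u+4\sum_u|M_u| .
\]

To bound $|M_u|$, apply \eqref{eq:count} at the start of step 2. Step 1 changes no value of $s$, so the vertices of $M_u$ are not due. Let $vv'$ be open with $v\in M_u$. Then $v'\notin B(u)$, so either $v'\in I(u)$ or the crossing lies in a stretch with pivot $u$ on a ray of $v'$. In the first case $v'\in M_u\cup W$. In the second case, if $u\notin W$, the stretch contains one of the changes counted by $a(f)$, because $f(u)\ne f(v)$. Let $w_u$ be the number of vertices of $W$ that arise in the first case, and let $a_u$ be the number of stretches with pivot $u$ that contain a change. Then
\[
8|M_u|\le2|M_u|+2w_u+a_u+S_u\mathbf 1\{u\in W\}.
\]
A vertex of $I(u)$ has no open crossing after $u$ fires, so $\sum_uw_u\le|W|$. Stretches are disjoint, so $\sum_ua_u\le a(f)$. Now (ii) follows from \eqref{eq:Su}.
\end{proof}

\subsection{Constructing the path}

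\begin{proof}[Proof of Theorem~\ref{thm:comb}]
Take $F'$ from Lemma~\ref{lem:extend}, and put $\Phi=\Phi(F')$ and $W_x=\{v:xv\in F'\}$. Let $w(x)$ be $|W_x|$ plus the number of changes in the lists for $x$ that define $\alt^+(F')$. Then $\sum_xw(x)=O(|F|+\alt(F))$.

\emph{A ray system for each rectangle.} Enlarge $[p]$ to a power of two, and let $J$ and $J'$ be dyadic intervals in it. Take as crossings the inversions of $\Phi$ located in $J\times J'$, and as vertices their endpoints. One ray of $v$ lists the crossings $(v,c)$ by increasing $\pi(c)$. The other lists the crossings $(y,v)$ by increasing $\sigma(y)$. A vertex $v$ is \emph{left} if $\pi(v)<\min J$, \emph{bottom} if $\sigma(v)<\min J'$, and otherwise \emph{inner}, in which case $(\pi(v),\sigma(v))\in J\times J'$. Left vertices occur only as rows, and bottom vertices only as columns.

For an inner vertex $u$, let $B(u)$ consist of the vertices in $W_u$. Let $I(u)$ consist of the vertices $v\notin W_u$ that dominate $u$ and have $f_u(v)=1$.

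For a left vertex $u$, say that a left vertex $v$ with $\sigma(v)>\sigma(u)$ \emph{sees} the value $f_u(c)$ for each of its crossings $(v,c)$ with $c\notin W_u$. Let $B(u)$ consist of the vertices $v\in W_u$ with $\pi(v)\in J$, and of the left vertices that see both values. Let $I(u)$ consist of the vertices $v\notin B(u)$ with $\sigma(v)>\sigma(u)$ that are either inner with $f_u(v)=1$, or left and see the value $1$. Bottom vertices are treated symmetrically. Sorting by $\max(\pi(v),\min J)+\max(\sigma(v),\min J')$ gives the required total order.

We check \eqref{eq:axiom} for a crossing $z=(y,c)$ with $y,c\notin B(u)$. It is immediate if $u\in\{y,c\}$. Otherwise, if $u$ does not precede $z$, then $z$ is behind $u$ at neither endpoint. Suppose that $u$ precedes $z$. By symmetry, assume that $u$ is inner or left. Then $c\notin W_u$. If $f_u(c)=1$, then either $c\in I(u)$, or $(u,c)$ is an earlier crossing on the same ray of $c$. Hence $z$ is behind $u$ at $c$ exactly when $f_u(c)=1$. If $u$ or $y$ is inner, then likewise $y\notin W_u$, and $z$ is behind $u$ at $y$ exactly when $f_u(y)=1$. In this case \eqref{eq:cert} gives $f_u(y)=f_u(c)$. If both $u$ and $y$ are left, then $y$ sees only the value $f_u(c)$, so $y\in I(u)$ exactly when $f_u(c)=1$. This proves \eqref{eq:axiom}.

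There are $O(\log^2p)$ shapes of dyadic rectangles. Among the rectangles of one shape, $u$ is inner in at most one. Those in which $u$ is left have disjoint intervals $J$, so their sets $B(u)$ have total size at most $w(u)$. The same holds for those in which $u$ is bottom. Summed over all rectangles, $\sum_u|B(u)|$ is therefore $O(\log^2p)\sum_uw(u)$.

Apply Lemma~\ref{lem:cells} to every rectangle. Call an inversion \emph{active} if it lies in $\Phi$ and is lost in no rectangle. For each $x$, partition the quadrant $\{(i,j):i>\pi(x),\,j>\sigma(x)\}$ into $O(\log^2p)$ dyadic rectangles. In each of them, $(f_x,W_x)$ is a coloring by \eqref{eq:cert}, and $|W_x|+a(f_x)\le w(x)$. For an active inversion $z$ preceded by $x$, put $\mathrm{lab}_x(z)=f_x(\mathrm{piv}(z))$, using the rectangle of this partition that contains $z$. By Lemma~\ref{lem:cells}, there is an outcome in which the number of lost inversions, plus the number of changes in all the lists of part (ii) for all $x$, is $O(\log^4p)\sum_xw(x)$. Fix such an outcome. Removing further inversions from a list does not add changes.

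\emph{The path.} Delete the edges of $\Delta$ from $\G$. Then sort $\pi$ into $\sigma$ as follows. For each $y$ in decreasing $\sigma$ order, move $y$ forward by adjacent swaps past all $c$ such that $(y,c)$ is an inversion. When $y$ and $c$ are swapped, the vertices before both are exactly those that precede $(y,c)$.

We maintain a DAG that is consistent with the current order. Before an inactive swap, delete the edge $y\to c$ if it is present. Before an active swap $z=(y,c)$, make $y\to c$ present. Also, for each $x$ that precedes $z$, make both $x\to y$ and $x\to c$ present if $\mathrm{lab}_x(z)=1$, and both absent otherwise. The edge $y\to c$ is then covered, and we reverse it without leaving the equivalence class. At the end, restore the skeleton $E$ and add the remaining edges of $\cH$. Each addition or deletion is one step in the poset.

Consider a pair $xv$ with $\pi(x)<\pi(v)$. Its successive required states are $f_x(v)$, then the values $\mathrm{lab}_x$ at swaps of $v$, then the state at its own swap and the values $\mathrm{lab}_v$ at swaps of $x$ if the pair is inverted, and finally $f_x(v)$. The state at its own swap equals $f_x(v)$ unless the pair is an inactive inversion in $E$. The swaps of a vertex occur first with that vertex as column, in decreasing $\sigma$ order, and then with it as row, in increasing $\pi$ order. Each of the two sequences of labels therefore follows a concatenation of rays, some of them reversed. Inserting the value $f_x(v)$ between these rays cannot lower the number of changes.

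The length of the path is thus at most $|\Delta|$, plus twice the number of inactive inversions in $E$, plus the changes counted above. An inactive inversion in $E$ is lost or lies in $F'$. The total is $O((|F|+\alt(F))\log^4p)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:geom}}\label{app:geom}

The symbol $\Lambda$ denotes a bound of the form $p^{C(\kappa)}$, which may change from line to line. We take the constant in the theorem so large that $L$ and all such bounds are at most $t^{1/100}$.

The \emph{$\pi$-factor} of $K$ is the unique matrix $R$ with positive diagonal such that $R^\top R=K$ and $R_{vu}=0$ whenever $\pi(u)>\pi(v)$. On matrices with eigenvalues in $[1/(2\kappa),2\kappa]$, this Cholesky map and its inverse have first and second derivatives bounded by $\Lambda$.

We define three bad events. Each has a \emph{mirror}, obtained by exchanging $(\G,\pi,R)$ with $(\cH,\sigma,R')$. The sets $\cB_\G$ and $\cB_\cH$ are the unions of the events that concern $R$ and $R'$, respectively. Each event will have probability at most $t^{-3k/4}$, which gives the stated bounds. In the deterministic parts of the argument, $R$ and $R'$ satisfy the hypotheses of the theorem.

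\subsection{Two preliminary lemmas}

\begin{lemma}\label{lem:select}
If a matrix with $N$ columns has $k$ singular values at least $s$, then some $k$ of its columns form a matrix whose smallest singular value is at least $s/N$.
\end{lemma}

\begin{proof}
This is the standard maximal volume argument. Project onto the top $k$ left singular vectors to get a $k\times N$ matrix $M$. Let $M_0$ be a $k\times k$ submatrix with largest absolute determinant. By Cramer's rule, $M=M_0Z$ with $|Z_{ij}|\le1$, so $\|Z\|\le N$. Hence the smallest singular value of $M_0$ is at least $s/N$. Undoing the projection can only increase it.
\end{proof}

Let $h_v$ be column $v$ of $R'$. It is supported on $v$ and the children of $v$ in $\cH$.

\begin{lemma}\label{lem:mart}
For each $c$, let $M_c$ be a matrix determined by $\{h_v:\pi(v)>\pi(c)\}$. Let $k_c$ be the number of singular values at least $t$ of the submatrix whose columns are indexed by the children of $c$ in $\cH$. Then
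\[
\Pi_\cH\Bigl(\|M_ch_c\|\le\Lambda\text{ for all }c,\ \ \sum_ck_c\ge k\Bigr)\le(2p\Lambda L/t)^k .
\]
\end{lemma}

\begin{proof}
Condition on the diagonal and reveal the columns in decreasing $\pi$ order. Given the earlier columns, choose $k_c$ edge entries of $h_c$ by Lemma~\ref{lem:select}, and condition on its other entries. The event $\|M_ch_c\|\le\Lambda$ confines the chosen entries to a set of diameter at most $2p\Lambda/t$. Its conditional probability is therefore at most $\rho^{k_c}$, where $\rho=2p\Lambda L/t<1$. So $\prod_c\rho^{-k_c}\mathbf 1\{\|M_ch_c\|\le\Lambda\}$ has mean at most one, and Markov's inequality applies.
\end{proof}

\subsection{The skeletons nearly agree}
Let $\Psi(K)$ be the vector of entries of the $\sigma$-factor of $K$ at the pairs that are nonadjacent in $\cH$, and put $\psi(R)=\Psi(R^\top R)$. The \emph{first bad event} is that $R\in\Theta_\G^\kappa$, $\|\psi(R)\|\le t^{-13}$, and the Jacobian of $\psi$ with respect to the edge entries has $k$ singular values at least $1/t$.

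On this event, Lemma~\ref{lem:select} gives $k$ edge entries for which the Jacobian has smallest singular value at least $1/(p^2t)$. Fix one of the at most $p^{2k}$ choices of these entries, and condition on the others. Cover $[-\sqrt\kappa,\sqrt\kappa]^k$ by $(\Lambda t^3)^k$ cubes of side $t^{-3}$. On a cube that meets the corresponding part of the event, the Jacobian varies by at most $\Lambda t^{-3}$. So $\psi$ shrinks distances in that cube by a factor of at most $t^2$, and the event meets the cube in a set of diameter at most $2t^{-11}$. The event thus has probability at most $(2p^2\Lambda Lt^{-8})^k\le t^{-k}$.

\begin{lemma}\label{lem:skel}
We have $|\Delta|\le3\kappa^4(k-1)$.
\end{lemma}

\begin{proof}
Let $T_\G$ and $T_\cH$ be the tangent spaces of the two models of precision matrices at $K$ and $K'$. We have $\Psi(K')=0$ and $T_\cH=\ker d\Psi(K')$. The bounds on the Cholesky map give $\|\psi(R)\|\le t^{-13}$ and
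\[
\operatorname{dist}(S,T_\cH)\le\Lambda\|d\Psi(K)S\|+\Lambda t^{-14}\|S\|
\]
for every symmetric matrix $S$. Each $S\in T_\G$ comes from a unique perturbation $Z+RD$ of $R$, where $Z$ is supported on the edge entries, $D$ is diagonal, and both have norm at most $\Lambda\|S\|$. The perturbation $RD$ only rescales the entries of $\psi$, so it contributes at most $\Lambda t^{-13}\|S\|$ to $d\Psi(K)S$. Since the first bad event does not occur, $\operatorname{dist}(S,T_\cH)\le\Lambda\|S\|/t$ on a subspace of $T_\G$ of codimension at most $k-1$. The mirror statement also holds.

Let $Q_\G$ and $Q_\cH$ be the orthogonal projections onto $T_\G$ and $T_\cH$ for the inner product $\operatorname{tr}(SK^{-1}S'K^{-1})$. In the associated Hilbert--Schmidt norm,
\begin{equation}\label{eq:HS}
\|Q_\G-Q_\cH\|_{\rm HS}^2=\|(1-Q_\cH)Q_\G\|_{\rm HS}^2+\|(1-Q_\G)Q_\cH\|_{\rm HS}^2\le2(k-1)+\Lambda/t .
\end{equation}

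For $A\subseteq V$, let $Q_A$ be the orthogonal projection onto the symmetric matrices supported on $A\times A$. Write $\mathrm{Fa}(v)=\mathrm{Pa}_\G(v)\cup\{v\}$. For the inner product $a^\top K^{-1}a'$, row $r_v$ of $R$ is orthogonal to all coordinate vectors that are earlier than $v$ in $\pi$. So $T_\G$ is the orthogonal sum over $v$ of the spaces $\{r_va^\top+ar_v^\top:a\in\mathbb R^{\mathrm{Fa}(v)}\}$, and
\[
Q_\G=\sum_v\bigl(Q_{\mathrm{Fa}(v)}-Q_{\mathrm{Pa}_\G(v)}\bigr).
\]
For $u\neq w$, let $E_{uw}$ be the symmetric matrix with ones at $(u,w)$ and $(w,u)$ and zeros elsewhere. The $(u,w)$ entry of $Q_AE_{uw}$ is $\mathbf 1\{u,w\in A\}$. Hence the $(u,w)$ entry of $Q_\G E_{uw}$ indicates whether $u$ and $w$ are adjacent in $\G$. This is the counting identity behind the characteristic imset \citep{SHL10}. The same holds for $\cH$ up to an error $\Lambda t^{-14}$, which comes from using $K$ in place of $K'$ in the inner product.

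In the standard orthonormal basis for the Frobenius norm, $Q_\G-Q_\cH$ therefore has $|\Delta|$ diagonal entries within $\Lambda t^{-14}$ of $\pm1$. Our norm on matrices is within a factor $\kappa$ of the Frobenius norm, so the two Hilbert--Schmidt norms differ by at most a factor $\kappa^2$. Now \eqref{eq:HS} gives $|\Delta|\le2\kappa^4(k-1)+\Lambda/t$. The lemma follows because $|\Delta|$ is an integer.
\end{proof}

\subsection{Exceptional pairs}
From now on we use the standard inner product on $\mathbb R^V$, with coordinate vectors $\delta_y$. Let $P_c$ be the orthogonal projection onto the complement of the span of $\{h_v:\pi(v)>\pi(c)\}$, and let $e_c=P_ch_c/\|P_ch_c\|$. Let $O'$ be the orthogonal matrix with rows $e_c$. Then $O'R'$ is the $\pi$-factor of $K'$, so
\begin{equation}\label{eq:rot}
\|O'R'-R\|\le\Lambda t^{-14}.
\end{equation}
The mirror construction gives an orthogonal matrix $O$ with $\|OR-R'\|\le\Lambda t^{-14}$. It follows that $\|O^\top-O'\|\le\Lambda t^{-14}$.

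Fix $x$. A \emph{row} is now any $y$ with $\sigma(y)>\sigma(x)$. Its \emph{color} is $1$ if $x\to y$ in $\cH$, and $0$ otherwise. A \emph{column} is any $c$ with $\pi(c)>\pi(x)$. Its color is $1$ if $x\to c$ in $\G$, and $0$ otherwise. Define
\[
\cY_x^a=\operatorname{span}\{\delta_y:\text{$y$ is a row of color $a$}\},\qquad
\cC_x^a=\operatorname{span}\{e_c:\text{$c$ is a column of color $a$}\}.
\]
Let $r_x^a$ be the number of singular values above $t^{-12}$ of the orthogonal projection from $\cY^a_x$ to $\cC_x^{1-a}$.

The \emph{second bad event} is the event in Lemma~\ref{lem:mart} when $M_x$ has the rows $2t^{13}e_c^\top$, one for each column $c$ of color $0$. By \eqref{eq:rot}, $\|M_xh_x\|\le1$ for all $x$, so $\sum_xr_x^1\le k-1$. The mirror event concerns the block of $O$ indexed by rows of color $0$ and columns of color $1$. Since $O^\top$ is close to $O'$, it gives $\sum_xr_x^0\le k-1$.

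We next define decreasing subspaces $\cU^0$ and $\cU^1$ for each $x$. Start with $\cU^a=\cY^a_x$, and go through the columns in decreasing $\pi$ order. Write $\cU^a_{x,c}$ for the subspaces just before $c$ is treated. If $c$ has color $b$ and $\|\proj_{\cU^{1-b}}e_c\|>t^{-6}$, call $(x,c)$ \emph{exceptional of the first kind} and replace $\cU^{1-b}$ by $\cU^{1-b}\cap e_c^\perp$. Define the quadratic forms
\[
D^a_{x,c}(g)=\min_{u\in\cU^a_{x,c}}\bigl\{\|P_c(g-u)\|^2+t^{-6}\|u\|^2\bigr\}\le\|g\|^2 .
\]
Call $(x,c)$ \emph{exceptional of the second kind} if $c$ dominates $x$ and $D^b_{x,c}(h_c)>t^{-3}$, where $b$ is the color of $c$. Note that $P_c$, $\cU^a_{x,c}$ and $D^a_{x,c}$ are determined by $\{h_v:\pi(v)>\pi(c)\}$. Let $m_x$ be the number of exceptional pairs $(x,c)$ of the first kind.

\begin{lemma}\label{lem:exc}
We have $m_x\le2(r^0_x+r^1_x)$, and at most $7m_x$ pairs $(x,c)$ are exceptional of the second kind. In total, there are at most $32(k-1)$ exceptional pairs.
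\end{lemma}

\begin{proof}
\emph{First kind.} Suppose $\cU^a$ shrinks $m$ times. Project the corresponding vectors $e_c$ onto $\cY^a_x$. Each is at distance more than $t^{-6}$ from the span of the earlier ones. So the product of the singular values of the matrix they form is at least $t^{-6m}$. These singular values are at most one, and all but $r_x^a$ of them are at most $t^{-12}$. Hence $m\le2r^a_x$.

\emph{Second kind.} Let $\cU^0$ and $\cU^1$ denote the final subspaces. Let $\mathcal W$ be the orthogonal complement of their sum in $\cY^0_x\oplus\cY_x^1$, so that $\dim\mathcal W=m_x$. List the vertices that dominate $x$ as $c_1,c_2,\dots$ in decreasing $\pi$ order. Consider the quadratic form
\[
q(\alpha)=\|\alpha\|^2+t^{12}\Bigl\|\proj_{\mathcal W}\sum_i\alpha_ih_{c_i}\Bigr\|^2 .
\]
Let $q_j\ge1$ be its minimum subject to $\alpha_j=1$ and $\alpha_i=0$ for $i>j$. The product of the $q_j$ is the determinant of $q$, which is at most $(1+\kappa t^{12})^{m_x}\le t^{14m_x}$. So all but $7m_x$ indices have $q_j\le t^2$. It suffices to show that, for such an index, $c=c_j$ is not exceptional of the second kind.

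The minimizer gives a vector $g=\sum_i\alpha_ih_{c_i}$ with
\[
P_cg=P_ch_c,\qquad\|g\|\le\sqrt\kappa\,t,\qquad\|\proj_{\mathcal W}g\|\le t^{-5}.
\]
Since every $c_i$ dominates $x$, the vector $g$ lies both in $\cY^0_x\oplus\cY^1_x$ and in $\cC^0_x\oplus\cC^1_x$. Write $g=g^0+g^1$ with $g^a\in\cY^a_x$, and put $u^a=\proj_{\cU^a}g$. Then $\|g^a-u^a\|\le t^{-5}$. By construction, $|\langle e_{c'},u^a\rangle|\le t^{-6}\|u^a\|$ for every column $c'$ of color $1-a$. Hence
\[
\|\proj_{\cC_x^{1-a}}g^a\|\le\Lambda t^{-5}.
\]
The components of $g^1$ and $g^0$ orthogonal to $\cC^0_x\oplus\cC^1_x$ are opposite vectors, say $\zeta$ and $-\zeta$. Expanding $\langle g^0,g^1\rangle=0$ gives
\[
\|\zeta\|^2=\sum_{a=0}^1\langle\proj_{\cC^a_x}g^0,\proj_{\cC_x^a}g^1\rangle\le\Lambda t^{-4}.
\]
Let $b$ be the color of $c$. The last two displays imply $\|u^b-\proj_{\cC^b_x}g\|\le\Lambda t^{-2}$. The projections $P_c$ and $\proj_{\cC^b_x}$ commute, and $P_cg=P_ch_c$ is a multiple of $e_c\in\cC^b_x$. Therefore $\|P_c(h_c-u^b)\|\le\Lambda t^{-2}$. Since $u^b\in\cU^b_{x,c}$, we get $D^b_{x,c}(h_c)\le\Lambda t^{-4}\le t^{-3}$.
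\end{proof}

\subsection{Constructing the certificate}
For a set $\mathcal E$ of ordered pairs, define matrices $M_c$ by
\[
\|M_cg\|^2=\sum_{\substack{x:\ \pi(x)<\pi(c)\\(x,c)\notin\mathcal E}}\Bigl(t^{12}\bigl\|\proj_{\cU^{1-b}_{x,c}}P_cg\bigr\|^2+\mathbf 1\{c\text{ dominates }x\}\,t^3D^b_{x,c}(g)\Bigr),
\]
where $b$ is the color of $c$ for $x$. For fixed $\mathcal E$, these matrices are of the type allowed in Lemma~\ref{lem:mart}. The \emph{third bad event} is the union of the events in that lemma over all $\mathcal E$ with $|\mathcal E|\le32(k-1)$. There are at most $\Lambda^k$ such sets, so this event has probability at most $t^{-3k/4}$.

Now let $\mathcal E$ be the actual set of exceptional pairs, which is small enough by Lemma~\ref{lem:exc}. Then $\|M_ch_c\|^2\le p(\kappa+1)$ for all $c$, and so $\sum_ck_c\le k-1$. There is a subspace $\mathcal V_c\subseteq\cY^1_c$ of codimension $k_c$ on which $\|M_cg\|\le t\|g\|$. Put $\theta=1/(8\kappa^2)$. Call an edge $c\to y$ of $\cH$ \emph{constrained} if $\operatorname{dist}(\delta_y,\mathcal V_c)>\theta$. The squares of these distances sum to $k_c$ over the children $y$ of $c$. So there are at most $(k-1)/\theta^2$ constrained edges.

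\begin{lemma}\label{lem:gap}
Let $c\to y$ be an edge of $\cH$ that is not constrained and has $\pi(y)<\pi(c)$. Let $x$ precede $(y,c)$ with $(x,c)\notin\mathcal E$, and let $a$ be the color of the row $y$.
\begin{enumerate}
\item[(i)] If the column $c$ has color $1-a$, then $D^a_{x,c}(\delta_y)\ge36\theta^2$.
\item[(ii)] If the column $c$ has color $a$ and dominates $x$, then $D^a_{x,c}(\delta_y)\le4\theta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=\proj_{\mathcal V_c}\delta_y$. Then $\|g\|\le1$, $\|g-\delta_y\|\le\theta$ and $\|M_cg\|\le t$.

In case (ii), this gives $D^a_{x,c}(g)\le1/t$. The square root of $D^a_{x,c}$ is a seminorm bounded by the Euclidean norm. Its value at $\delta_y$ is thus at most $t^{-1/2}+\theta\le2\theta$.

In case (i), it gives $\|\proj_{\cU^a_{x,c}}P_cg\|\le t^{-5}$. Row $y$ of $(R')^{-1}$ is orthogonal to $h_v$ for all $v\ne y$, so it lies in the range of $P_c$. It has norm at most $\sqrt\kappa$, and its inner product with $\delta_y$ is $1/R'_{yy}\ge1/\sqrt\kappa$. Hence $\|P_c\delta_y\|^2\ge\kappa^{-2}=8\theta$. The minimizer $u$ in $D^a_{x,c}(\delta_y)$ has $\|u\|\le t^3$, and therefore
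\[
\|P_c(\delta_y-u)\|\ge\langle P_cg,\delta_y-u\rangle\ge\|P_c\delta_y\|^2-\theta-t^{-2}\ge6\theta .\qedhere
\]
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:geom}]
Fix $x$ and a row $y$ of color $a$. Follow the numbers $D^a_{x,c}(\delta_y)$ as $c$ runs through the columns in decreasing $\pi$ order. The first is at most $t^{-6}\le4\theta^2$. An \emph{upcrossing} of $(x,y)$ is a passage of this sequence from at most $4\theta^2$ to at least $36\theta^2$.

From one column to the next, $\cU^a$ may lose one dimension, and then the range of $P_c$ shrinks. The second change can only lower the form $D^a$. The first adds a positive semidefinite form of norm at most one. This added form has rank at most one, because the minimizer $u$ depends linearly on $g$, and nothing changes when it lies in the smaller subspace. Its trace is therefore at most one. The total increase of all these sequences, summed over the rows $y$, is thus at most $m_x$. Over all $x$ and $y$, the number of upcrossings is at most
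\[
\sum_x\frac{m_x}{32\theta^2}\le\frac{k-1}{8\theta^2}.
\]

Let $F$ consist of $\Delta$, the exceptional pairs, the constrained edges, and the pairs that have an upcrossing, together with the mirrors of these sets. By Lemmas~\ref{lem:skel} and~\ref{lem:exc} and the counts above, $|F|\le C(k-1)$.

Let $(y,c)\in\Phi(F)$, and let $x$ precede it with $xc\notin F$. Then Lemma~\ref{lem:gap} applies, and the color of the column $c$ is $f_x(c)$. If also $xy\notin F$, then the color of the row $y$ is $f_x(y)$ and $(x,y)$ has no upcrossing. Part (i) of the lemma then forces $f_x(y)=f_x(c)$. So $F$ is a certificate.

Finally, read the row list for $(x,y)$ in Definition~\ref{def:alt} in decreasing $\pi$ order, and let $a$ be the color of the row $y$. By Lemma~\ref{lem:gap}, each maximal run of entries equal to $1-a$ requires a new upcrossing. The number of changes in the list is therefore at most twice the number of upcrossings of $(x,y)$. The mirror argument bounds the column lists in the same way. Hence $\alt(F)\le C(k-1)$.
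\end{proof}

\end{document}
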